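# Secret-Sharing Consensus against Neighbors That Remember

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the consensus algorithm of Zhang, Ohlson Timoudas and Dahleh, each agent splits its state into $p$ Shamir shares, and in every round a random handshake selects the share averaged over each link. This paper asks what an observer learns by recording the whole run, when it does not see the handshakes on other links. We consider connected networks of $N\ge3$ agents with bounded states, public keys and exact arithmetic. With the original uniform coefficients and a rational step size $\alpha\ne1/3$, one link of a fixed network reveals all initial states up to a graph automorphism, with probability tending to one as $p$ grows. With suitably scaled Gaussian shares and $\alpha\le1/3$, the same algorithm hides everything except certain unavoidable sums. For such $\alpha$ and $\varepsilon\le\alpha/N$, accuracy and privacy $\varepsilon$ against all observers can be achieved with $\Theta(\Delta\log(1/\varepsilon))$ shares and no fewer, where $\Delta$ is the maximum degree.

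## 1 Introduction

Average consensus lets a network compute the mean of its agents' states through local exchanges. These exchanges expose the states, and many methods have been designed to conceal them, including correlated noise [4] and homomorphic encryption [5]. Gupta, Katz and Chopra [6] add a preliminary phase in which neighbors exchange masks. A coalition then learns only the sum over each component of the network that remains after its removal. Some leakage of this kind is unavoidable: an agent whose neighbors all collude cannot be protected [7].

Zhang, Ohlson Timoudas and Dahleh [1] proposed an approach based on Shamir's scheme [3]. Each agent evaluates a random polynomial at $p$ keys, and the resulting shares are averaged on $p$ separate channels. A link carries one channel per round, chosen by a random handshake between its endpoints. Security is argued by counting the shares visible in one round. A later variant [2], which adds a projection step and is not treated here, also defines privacy round by round.

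A neighbor, however, can store what it receives, and it soon sees every channel. This does not immediately give it the secret, because the shares have meanwhile been mixed by handshakes that it did not see. The handshake was introduced to make the algorithm converge, but over a whole run it is also what the privacy rests on. We therefore ask: *how much does the handshake hide?*

In this work, we show that the answer depends on the law of the polynomials.

- With the uniform coefficients of [1], bounded states and a rational step size other than $1/3$, one link reveals every initial state up to a symmetry of the graph, with probability tending to one as $p\to\infty$ (Theorem 1). The remaining ambiguity is exactly the unavoidable one.
- With Gaussian shares and step size at most $1/3$, the unchanged dynamics leak only component sums, up to a small error $\varepsilon$, once $p$ is of order $\Delta\log(1/\varepsilon)$ (Theorem 2). No law of the polynomials achieves this with a smaller order (Theorem 3).

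The closest attack is that of El Mrini, Cyffers and Bellet [8], who reconstruct distant states in gossip averaging and extend their method to switching networks when the mixing matrices are known. Yu, Ji, Bjerva and Li [9] treat unknown weights by lattice reduction, using at least as many corrupted as honest nodes in the attacked subgraph. Our attack uses one link and unknown matrices. It is a form of noisy polynomial interpolation [10], but $p$ values of a polynomial with $p$ coefficients have no algebraic redundancy, so we exploit the sizes of the coefficients instead.

The idea that hidden mixing protects additive shares is due to Ishai, Kushilevitz, Ostrovsky and Sahai [11], and was sharpened in [12, 13]. These works assume a shuffler, which may be imperfect [14]. Here the consensus iteration itself does the mixing, and our proof adapts the random subset-sum idea of [11] to it. Drawing Gaussian share values instead of coefficients follows Tjell and Wisniewski [16]. Our lower bound estimates the chance of capturing all of an agent's shares, an event that Idé and Raymond [15] studied for a different protocol. Theorem 2 attains the leakage pattern of [6] without a preliminary phase, but we do not claim that it is cheaper.

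Throughout, $[n]=\{1,\dots,n\}$, $\mathbf e_i$ is the $i$-th unit vector and $\mathbf 1$ is the all-ones vector. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $d_{TV}$ for total variation distance. Logarithms are natural.

## 2 Preliminaries

### 2.1 Network graph and channel-wise consensus

Let $\mathcal G=([N],\mathcal E)$ be a connected simple graph with $N\ge3$ and maximum degree $\Delta$. As in [1], the step size satisfies $0<\alpha<1/\Delta$, so $\alpha<1/2$. For $H\subseteq\mathcal E$ with Laplacian $L_H$, put $A_H=I-\alpha L_H$. This matrix is symmetric and stochastic, with positive diagonal.

The keys are public positive integers $s_1<\dots<s_p$. Agent $i$ holds a real polynomial $f_i$ of degree less than $p$. We write $f=(f_1,\dots,f_N)^T$ and $u_k=f(s_k)$.

In round $t\ge1$, the handshake gives each edge $e$ a channel $c_e(t)$. These channels are independent and uniform on $[p]$. The buffers on channel $k$ evolve by
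$$\xi_k(0)=u_k,\qquad \xi_k(t)=A_{H_k(t)}\,\xi_k(t-1),\qquad H_k(t)=\{e:c_e(t)=k\}.\tag{1}$$
Each $\xi_k(t)$ converges almost surely to its initial average [1]. The Lagrange weights $\lambda_k=\prod_{l\ne k}s_l/(s_l-s_k)$ are nonzero and satisfy $\sum_k\lambda_ku_k=f(0)$. Hence every agent recovers $\frac1N\sum_if_i(0)$ in the limit.

### 2.2 Sharing rules

A *sharing rule* specifies how agent $i$ draws $f_i$ from its state $x_i$, independently of the other agents and of the handshakes. The rule of [1], with common security degree $p$, is the *uniform rule*
$$f(\theta)=x+\sum_{j=1}^{p-1}a_j\theta^j,\qquad a_j\ \text{independent and uniform on }[-1,1]^N.\tag{2}$$

## 3 Problem formulation

The *record* of a link $e=\{i,j\}$ lists, for every round $t$, the channel $k=c_e(t)$ and the two transmitted values $\xi_{k,i}(t-1)$ and $\xi_{k,j}(t-1)$. Given the selected channel, the remaining handshake messages of [1] are independent of everything else, so we omit them.

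**Definition 1 (Observer).** An observer consists of a set $C$ of agents and a set $F$ of links. Its *view* comprises the states and polynomials of $C$, and the records of all links that lie in $F$ or meet $C$. Deleting $C$ and $F$ from $\mathcal G$ leaves the *hidden graph*. We write $x\sim x'$ if the two vectors agree on $C$ and have the same sum over each component of the hidden graph.

**Remark 1.** An observer with at least one link sees the limit of every channel and all transfers into each hidden component. It therefore learns the sum of the $f_i(0)$ over each component, whatever the sharing rule.

**Definition 2 (Accuracy and privacy).** A rule is *$\varepsilon$-accurate* if $|f_i(0)-x_i|\le\varepsilon$ always holds. It is *$\varepsilon$-private* if, for every observer and all $x\sim x'$ in $[0,1]^N$, the laws of the two views are within total variation distance $\varepsilon$.

**Problem 1.** (a) Determine what the record of one link reveals under the uniform rule. (b) Determine how many channels an $\varepsilon$-accurate and $\varepsilon$-private rule needs.

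## 4 Privacy of the recorded run

### 4.1 Reconstruction from one link

Fix a link $e_0=\{o,o'\}$. A *word* is a finite sequence $\omega=(H_1,\dots,H_\ell)$ of nonempty edge sets. Its *observation matrix* $O(\omega)$ contains, for each $m$ with $e_0\in H_m$ in increasing order, the two rows
$$\mathbf e_o^TA_{H_{m-1}}\cdots A_{H_1},\qquad \mathbf e_{o'}^TA_{H_{m-1}}\cdots A_{H_1}.$$
Note that $O(\omega)\mathbf 1=\mathbf 1$. The word is *complete* if $O(\omega)$ has rank $N$.

The word of channel $k$ over a period lists the nonempty sets $H_k(t)$. If that word is $\omega$ and the period starts at round 1, the values recorded on channel $k$ are $O(\omega)u_k$. The observer knows neither factor.

We need three lemmas, which are proved in the appendices.

**Lemma 1.** There are a complete word $\omega^*$ and a constant $c_1>0$ with the following property. For $p\ge2|\mathcal E|$ and integer $\mu\ge1$, the word of a given channel over the first $\mu p$ rounds has length at most $2|\mathcal E|\mu$ and contains $\omega^*$ as a consecutive block, except with probability at most $c_1^{-1}e^{-c_1\mu}$.

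The *profile* of a sequence of distinct nodes $(i_0,\dots,i_n)$ is the row vector with entry $(1-\alpha)\alpha^m$ at $i_m$ for $m<n$, entry $\alpha^n$ at $i_n$, and zeros elsewhere.

**Lemma 2.** If a product $\mathbf e_i^TA_{H_1}\cdots A_{H_\ell}$ equals the profile of $(i_0,\dots,i_n)$, then $i_0=i$ and $(i_0,\dots,i_n)$ is a path in $\mathcal G$.

Put $z_k=1/s_k$, so that $z_k\le1/k$.

**Lemma 3.** Fix $r\ge1$. Let $h$ be a vector polynomial of degree less than $p$ whose coefficients have norm at most $R$. For $2\le k\le p-r$, let $\Pi$ be the polynomial of degree less than $p-k$ that agrees with $h$ at $z_{k+1},\dots,z_p$. Then $\|h(z_k)-\Pi(z_k)\|=O(Rp^{-r})$ as $p\to\infty$, with a constant depending only on $r$.

The decoder has integer parameters $r$ and $\mu_0$, and a bound $B\ge1$ on the states. Channel $1$ and the channels $k>p-r$ are called *anchors*. Put $\mu(k)=\mu_0$ for anchors, and $\mu(k)=\mu_1:=\lceil(2/c_1)\log p\rceil$ otherwise. A word is *admissible for $k$* if it is complete and has length at most $2|\mathcal E|\mu(k)$.

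**Algorithm 1 (Reconstruction).**

1. Let $y_k$ be the values recorded on channel $k$ in the first $\mu(k)p$ rounds. Form the list
$$\Lambda_k=\{u:\ O(\omega)u=y_k\text{ for some word }\omega\text{ admissible for }k\}.$$
2. For every choice of $\hat u_k\in\Lambda_k$ at the anchors, process $k=p-r,\dots,2$ in turn. Interpolate the points $(z_l,\hat u_l/s_l^{p-1})$ for $l>k$, and choose $\hat u_k\in\Lambda_k$ so that $\hat u_k/s_k^{p-1}$ is closest to the interpolant at $z_k$.
3. For each resulting tuple, compute the polynomial $\hat f=\hat x+\sum_{j=1}^{p-1}\hat a_j\theta^j$ with $\hat f(s_k)=\hat u_k$. Discard it unless $\|\hat x\|\le B$ and all $\|\hat a_j\|\le1$.
4. Return $\hat x$ for a remaining polynomial that maximizes $|\det(\hat a_1,\dots,\hat a_N)|$.

**Theorem 1.** Fix $\mathcal G$, a link $\{o,o'\}$, a rational step size $\alpha\ne1/3$, a bound $B\ge1$ and $\delta>0$. There are $r,\mu_0,p_0$ such that the following holds under the uniform rule, for all $p\ge p_0$, all key sequences and all $x\in[-B,B]^N$. With probability at least $1-\delta$, Algorithm 1 returns
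$$(x_{\pi(1)},\dots,x_{\pi(N)})$$
for an automorphism $\pi$ of $\mathcal G$ that fixes $o$ and $o'$. It uses $O(p\log p)$ rounds and $p^{O(1)}$ real arithmetic operations and comparisons, with constants independent of $p$, the keys and $x$.

The ambiguity cannot be reduced, since such an automorphism preserves the law of the record.

*Proof.* **Step 1: the lists.** Let $\mathcal M$ consist of the matrices
$$(\hat O^T\hat O)^{-1}\hat O^TO,$$
where $O,\hat O$ are observation matrices, of equal size, of complete words of length at most $2|\mathcal E|\mu_1$. Define $\mathcal M_0$ in the same way with $\mu_0$. It is a finite set independent of $p$, and it lies in $\mathcal M$ for large $p$. Every $M\in\mathcal M$ satisfies $M\mathbf 1=\mathbf 1$.

Since $\mu_1=O(\log p)$, there are $p^{O(1)}$ such words, which gives the stated complexity. Since $\alpha$ is rational, Cramer's rule expresses the entries of each $M$ as ratios of integers of size $p^{O(1)}$. Thus there is $\gamma=\gamma(\mathcal G,\alpha)$ such that
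$$|\mathcal M|\le p^\gamma,\qquad\text{and distinct members of }\mathcal M\text{ differ by at least }p^{-\gamma}\text{ in some entry.}\tag{3}$$

Let $\omega_k$ be the word of channel $k$ over the first $\mu(k)p$ rounds. If $\omega_k$ is admissible, then $u_k\in\Lambda_k$, and every member of $\Lambda_k$ equals $Mu_k$ for some $M\in\mathcal M$. For an anchor, we may take $M\in\mathcal M_0$.

Let $n_0$ be the number of paths starting at $o$ or $o'$, including the two trivial ones. Choose $r\ge3\gamma+3$, and then $\mu_0\ge N$, so that
$$n_0\big(1-\tfrac12|\mathcal E|^{-N}\big)^r\le\delta/3,\qquad (r+1)c_1^{-1}e^{-c_1\mu_0}\le\delta/3.$$
Put $R=B(1+\max_{M\in\mathcal M_0}\|M\|)$ and $v_k=u_k/s_k^{p-1}$. All limits below are for $p\to\infty$ and are uniform in the keys and in $x$.

**Step 2: four likely events.**

*(a) Every $\omega_k$ is admissible.* The probability that three edges select the same channel in one of the first $\mu_1p$ rounds is at most $\mu_1|\mathcal E|^3/p=o(1)$. For $|H|\le2$, the eigenvalues of $L_H$ lie in $\{0,1,2,3\}$, so $A_H$ is invertible. A word made of such letters is complete if it contains $\omega^*$. By Lemma 1, (a) fails with probability at most $\delta/3+o(1)$.

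*(b) The lists are separated.* This event requires
$$\|(M-M')v_k\|>p^{-3\gamma-2}\qquad\text{for all }k\text{ and all distinct }M,M'\in\mathcal M,\tag{4}$$
and, for all distinct $M,M'\in\mathcal M_0$,
$$\|(M-M')v_k\|>4R/p\quad(k>p-r),\qquad \|(M-M')u_1\|>R.\tag{5}$$
The vector $v_k$ is $a_{p-1}$ plus an independent vector. Hence $\mathbb P(|q^Tv_k|\le t)\le t/\|q\|$ for $q\neq0$. By (3) and a union bound, (4) fails with probability at most $1/p$. The first part of (5) follows in the same way, because $\mathcal M_0$ is fixed.

For the second part, the coordinates of $u_1$ are independent, and each falls in any interval of fixed length with probability $o(1)$. This follows from the term $a_{p-1}s_1^{p-1}$ if $s_1\ge2$, and from the central limit theorem if $s_1=1$. So (b) fails with probability $o(1)$.

*(c) The coefficients are generic.* We require that $\det(a_1,\dots,a_N)\ne0$ and that the coordinates of each $u_k$ are linearly independent over $\mathbb Q$. Both hold almost surely. We also require that each $M\in\mathcal M_0$ with $\|M\|>1$ satisfies $\|Ma_j\|>1$ for some $j$. Each $j$ has the same positive chance of this, independently, so (c) fails with probability $o(1)$.

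*(d) Every path is observed.* For each path $(i_0,\dots,i_n)$ with $i_0\in\{o,o'\}$, we require some $\omega_k$ with $k>p-r$ to begin with the single-edge letters
$$i_{n-1}i_n,\ \dots,\ i_0i_1,\ e_0.$$
The row of $O(\omega_k)$ belonging to $i_0$ at this last letter is then the profile of the path.

By the Poisson limit theorem, these $r$ words converge jointly in law to independent words with Poisson$(|\mathcal E|\mu_0)$ lengths and independent uniform single-edge letters. Such a word has length at least $N$ with probability at least $1/2$. So (d) fails with probability at most $\delta/3+o(1)$.

From now on, assume that $p$ is large and that (a)–(d) hold.

**Step 3: one matrix acts on all channels.** Call a polynomial $\hat f$ of degree less than $p$ a *candidate* if it satisfies the bounds in line 3 and $\hat f(s_k)\in\Lambda_k$ for all $k$. The true polynomial $f$ is a candidate. Put
$$g(z)=z^{p-1}f(1/z),\qquad \hat g(z)=z^{p-1}\hat f(1/z).$$
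Lemma 3 applied to $\hat g$ gives an extrapolation error $o(p^{-3\gamma-2})$. By (4), line 2 therefore recovers every candidate from its anchor values.

For a candidate, write $\hat f(s_k)=M_ku_k$ as in Step 1, and set $M=M_p\in\mathcal M_0$. The polynomial $h=\hat g-Mg$ has coefficients of norm at most $R$, and
$$h(z_k)=(M_k-M)v_k,\qquad h(z_p)=0.$$

For $k>p-r$ we have $z_k\le2/p$, so
$$\|h(z_k)\|=\|h(z_k)-h(z_p)\|\le R\sum_{j\ge1}z_k^j\le4R/p.$$
By (5), $M_k=M$.

Next let $2\le k\le p-r$, and suppose that $M_l=M$ for all $l>k$. Then $h$ vanishes at $z_{k+1},\dots,z_p$. Lemma 3 gives $\|h(z_k)\|=o(p^{-3\gamma-2})$, so $M_k=M$ by (4).

It follows that $h$ is its coefficient of $z^{p-1}$ times $\prod_{l\ge2}(z-z_l)$. Thus $\|h(z_1)\|\le Rz_1^{p-1}$, that is, $\|(M_1-M)u_1\|\le R$. By (5), $M_1=M$. Hence $h=0$, and **every candidate equals $Mf$ for some $M\in\mathcal M_0$.**

**Step 4: the selected matrix is a permutation.** For a candidate $Mf$, event (c) gives $\|M\|\le1$. Since $M\mathbf 1=\mathbf 1$, the matrix $M$ is stochastic. By Hadamard's inequality, $|\det M|\le1$, with equality only for permutation matrices.

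The determinant in line 4 is $|\det M|\,|\det(a_1,\dots,a_N)|$, and $f$ itself is a candidate. The selected $M$ is therefore a permutation matrix, say $(Mx)_i=x_{\pi(i)}$.

**Step 5: the permutation is an automorphism.** For every $k$, some word $\hat\omega_k$ satisfies $O(\hat\omega_k)Mu_k=O(\omega_k)u_k$. These matrices are rational, so (c) gives $O(\hat\omega_k)M=O(\omega_k)$.

Take a path $(i_0,\dots,i_n)$ with $i_0\in\{o,o'\}$. By (d), its profile is a row of some $O(\omega_k)$ belonging to $i_0$. The corresponding row of $O(\hat\omega_k)$ is the profile of $(\pi^{-1}(i_0),\dots,\pi^{-1}(i_n))$. By Lemma 2, this sequence is a path starting at $i_0$.

Thus $\pi$ fixes $o$ and $o'$. Every edge lies on a path starting at $o$, so $\pi^{-1}$ maps edges to edges, and $\pi$ is an automorphism. ∎

**Remark 2.** The attack works even when the shares form a good secret sharing scheme. The polynomial $\prod_{l\ne k}(1-\theta/s_l)$ has constant term 1 and vanishes at all keys but $s_k$. Its other coefficients have absolute sum at most $\exp(\sum_l1/s_l)-1$. Adding a multiple of it to $f_i$ shows that changing $x_i$ by $d$ changes the law of any $p-1$ shares by at most $\frac{|d|}2\big(\exp(\sum_l1/s_l)-1\big)$ in total variation. Large keys make this arbitrarily small, while Theorem 1 holds for all keys.

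### 4.2 A private sharing rule

The attack succeeds because a wrong guess of the handshakes produces an implausible polynomial. We now choose the polynomials so that many guesses remain plausible.

**Algorithm 2 (Gaussian rule with parameters $\varepsilon,\tau,\sigma$).**

1. Agent $i$ draws $\eta_i\sim\mathcal N(0,\tau^2)$ and clips it to $[-\varepsilon,\varepsilon]$.
2. It draws independent standard normals $\zeta_{i1},\dots,\zeta_{ip}$, with empirical mean $\bar\zeta_i$.
3. It defines $f_i$ by interpolation from
$$\lambda_kf_i(s_k)=w_{ik}:=\frac{x_i+\eta_i}{p}+\sigma(\zeta_{ik}-\bar\zeta_i).$$

The agents then run (1). Since $f_i(0)=x_i+\eta_i$, the rule is $\varepsilon$-accurate. If the states are multiples of a number greater than $2N\varepsilon$, rounding recovers their exact sum.

**Theorem 2.** Let $\alpha\le1/3$ and $0<\varepsilon\le\alpha/N$. For any keys, the Gaussian rule with $\tau=\varepsilon^3$ and $\sigma=\sqrt p\,\varepsilon^{-4}$ is $\varepsilon$-private whenever
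$$p\ge6528\,\Delta\log(1/\varepsilon).$$

The constant is not optimized. The main step concerns one hidden edge.

**Lemma 4.** Let $\alpha\le1/3$ and omit the clipping. Let $e=\{i,j\}$ be an edge of the hidden graph. Suppose that $x,x'\in\mathbb R^N$ differ only at $i$ and $j$, have the same sum, and satisfy $|x_i-x_j|,|x_i'-x_j'|\le D$. Then the two views satisfy
$$d_{TV}\le\frac{D\sqrt p}{3\sigma}\Big(\frac1{\alpha^2}+\frac{4\sigma^2}{\tau^2}e^{-p/(192\Delta)}\Big)+\frac{D^2+2\tau^2}{4\sigma^2p}.\tag{6}$$

*Proof.* Multiplying channel $k$ by $\lambda_k$ commutes with (1), so we regard the $w_{ik}$ as the initial buffers. Put
$$m_k=w_{ik}+w_{jk},\qquad d_k=\frac{w_{ik}-w_{jk}}{\sqrt2\,\sigma},\qquad S=\sum_kd_k.$$
The Gaussian vectors $m$ and $d$ are independent, and $m$ has the same law under $x$ and $x'$.

Let $y=(x_i-x_j)/(\sqrt2\sigma)$, define $y'$ likewise, and let $\nu=\tau/\sigma$. Then $S\sim\mathcal N(y,\nu^2)$. Independently of $S$, the projection of $d$ onto $\mathbf 1^\perp$ is standard Gaussian. Relative to the standard Gaussian law $Q$ on $\mathbb R^p$, the vector $d$ therefore has density
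$$\Phi_y=\sqrt{2\pi p}\;e^{S^2/(2p)}\varphi_\nu(S-y),$$
where $\varphi_\nu$ is the $\mathcal N(0,\nu^2)$ density. Below, $\mathbb E_Q$ means that $d$ has law $Q$ and the handshakes have their usual independent law.

**Step 1: hidden bits.** Group the channels into pairs $\{2l-1,2l\}$, leaving one over if $p$ is odd. Let $t_l$ be the first round in which an edge meeting $i$ or $j$ selects a channel of pair $l$. Call the pair *open* if $e$ is the only such edge in that round, and then put $\beta_l=c_e(t_l)$.

Let $\Sigma$ be the entire sequence of handshakes, with each $\beta_l$ replaced by its pair index $l$. Openness and $t_l$ depend only on pair indices. Given $\Sigma$, the $\beta_l$ are therefore independent and uniform on their pairs.

Put $\rho=1-2\alpha\ge1/3$. Define $\tilde d_k=\rho d_k$ if $k=\beta_l$ for an open pair, and $\tilde d_k=d_k$ otherwise. Let $Z=(\Sigma,\tilde d)$.

On channel $\beta_l$, no other edge meets $i$ or $j$ up to and including round $t_l$. The update $A_{\{e\}}$ in that round thus commutes with all other updates so far. It preserves $m_{\beta_l}$ and multiplies $d_{\beta_l}$ by $\rho$. Starting from $(m,\tilde d)$ and omitting these uses of $e$ consequently reproduces the record of every link other than $e$.

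The view is therefore a function of $Z$, $m$ and the data of the other agents. The last two are independent of $Z$ and have the same law under $x$ and $x'$. Hence
$$d_{TV}\le\tfrac12\,\mathbb E_Q\big|\mathbb E_Q[\Phi_y-\Phi_{y'}\mid Z]\big|.\tag{7}$$

**Step 2: a Fourier estimate.** Define $\chi(\theta)=\mathbb E_Q\big|\mathbb E_Q[e^{\mathrm i\theta S}\mid Z]\big|$. We claim that
$$\chi(\theta)\le2e^{-p/(192\Delta)}\qquad\text{for }|\theta|\ge1/\alpha.\tag{8}$$

Under $Q$ and given $\Sigma$, the open pairs are independent of each other and of the remaining channels. Thus $\chi(\theta)\le\mathbb E\,\chi_1^J$, where $J$ is the number of open pairs and $\chi_1$ is the corresponding quantity for one open pair.

Let $(a,b)$ be the two entries of $\tilde d$ in such a pair, and put $\kappa=2\alpha/\rho$. The pair contributes either $a+b+\kappa a$ or $a+b+\kappa b$ to $S$. In these two equally likely cases, $(a,b)$ has density
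$$q_1=\rho^{-1}\varphi_1(a/\rho)\varphi_1(b)\qquad\text{or}\qquad q_2=\rho^{-1}\varphi_1(a)\varphi_1(b/\rho).$$
Both densities are at least $\rho q_0$, where $q_0$ is the $\mathcal N(0,\rho^2I_2)$ density. Separating this common part gives
$$\chi_1=\frac12\iint\big|q_1e^{\mathrm i\theta\kappa a}+q_2e^{\mathrm i\theta\kappa b}\big|\,da\,db\le1-\rho+\rho\,\mathbb E_{q_0}\Big|\cos\frac{\theta\kappa(a-b)}2\Big|.$$
Under $q_0$, the variable $\theta\kappa(a-b)$ has variance $8\alpha^2\theta^2\ge8$. By Cauchy–Schwarz, the last expectation is at most $\sqrt{(1+e^{-4})/2}<3/4$. Hence $\chi_1\le1-\rho/4\le11/12$.

In round $t$, reveal all earlier handshakes and the current choices of all edges other than $e$. At most $2\Delta-1$ edges meet $i$ or $j$, so at most $4\Delta t$ channels are unpaired or belong to pairs already used by these edges. For $t\le p/(8\Delta)$, the edge $e$ therefore opens a new pair with conditional probability at least $1/2$. It follows that
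$$\mathbb E(11/12)^J\le(23/24)^{\lfloor p/(8\Delta)\rfloor}\le2e^{-p/(192\Delta)},$$
which proves (8).

**Step 3: inversion.** Put $\Psi_y=\sqrt{2\pi p}\,\varphi_\nu(S-y)\le\Phi_y$. Using $1-e^{-t}\le t$ and $S\sim\mathcal N(y,\nu^2)$ under the law with density $\Phi_y$, we obtain
$$\mathbb E_Q(\Phi_y-\Psi_y)\le\frac{y^2+\nu^2}{2p}\le\frac{D^2+2\tau^2}{4\sigma^2p}.$$
The same bound holds for $y'$. Fourier inversion of $\varphi_\nu$, together with $|e^{-\mathrm i\theta y}-e^{-\mathrm i\theta y'}|\le|\theta||y-y'|$, gives
$$\tfrac12\mathbb E_Q\big|\mathbb E_Q[\Psi_y-\Psi_{y'}\mid Z]\big|\le\frac{|y-y'|}2\sqrt{\frac p{2\pi}}\int_{\mathbb R}|\theta|e^{-\nu^2\theta^2/2}\chi(\theta)\,d\theta.$$
The prefactor is at most $D\sqrt p/(3\sigma)$. Using $\chi\le1$ for $|\theta|<1/\alpha$ and (8) elsewhere, the integral is at most $\alpha^{-2}+4\nu^{-2}e^{-p/(192\Delta)}$. Substitution in (7) proves (6). ∎

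*Proof of Theorem 2.* The assumptions give $\varepsilon\le1/9$ and $\Delta\le N\le1/(3\varepsilon)$. By Chebyshev's inequality, removing the clipping from both views costs at most $2N\tau^2/\varepsilon^2\le\varepsilon^2$.

Let $x\sim x'$, and take a spanning forest of the hidden graph. Remove its leaves one at a time. Each time, set the leaf's coordinate to its value in $x'$ and pass the difference to its neighbor. This transforms $x$ into $x'$ in fewer than $N$ moves, with all coordinates in $[-N,N]$.

Apply Lemma 4 to each move with $D=2N$. The three terms of (6) contribute in total at most
$$\tfrac23(N/\alpha)^2\varepsilon^4,\qquad \tfrac83N^2\varepsilon^{-10}\,p\,e^{-p/(192\Delta)},\qquad 2N^3\varepsilon^8.$$
The first and third are at most $\varepsilon^2$. Since $pe^{-p/(384\Delta)}\le384\Delta$, the second is at most $\varepsilon^{-15}e^{-p/(384\Delta)}$. This is at most $\varepsilon^2$, because $6528=17\cdot384$. Altogether, $d_{TV}\le4\varepsilon^2\le\varepsilon$. ∎

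### 4.3 Limits on the channels and the variance

**Theorem 3.** For any $0<\alpha<1/\Delta$ and $0<\varepsilon<1/4$, every $\varepsilon$-accurate and $\varepsilon$-private sharing rule has
$$p\ge\frac6{\pi^2}(\Delta-1)\log\frac1{4\varepsilon}.$$

*Proof.* Take an agent $i$ of degree $\Delta$ and a neighbor $j$. Let $C$ consist of the other $\Delta-1$ neighbors of $i$. The observer forms $X=\sum_k\lambda_kb_k$, where $b_k$ is the first value that $i$ sends to $C$ on channel $k$.

Let $\mathcal A$ be the event that, for every $t$, the channel $c_{\{i,j\}}(t)$ has been selected by an edge from $i$ to $C$ in some round up to and including $t$. On $\mathcal A$, we have $b_k=f_i(s_k)$ for all $k$, so $|X-x_i|\le\varepsilon$.

Let $D_n$ count the distinct channels among $n$ independent uniform draws. Conditioning on the edges from $i$ to $C$ gives
$$\mathbb P(\mathcal A)=\mathbb E\prod_{t\ge1}\frac{D_{t(\Delta-1)}}p.$$
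We may realize this chain as $D_{n+1}=D_n+\mathbb 1(U_n>D_n/p)$, with the $U_n$ independent and uniform on $[0,1]$. Each $D_n$ is then nondecreasing in all the $U$'s.

Harris's inequality [17] states that, for nonnegative nondecreasing functions of independent variables, the expectation of a product is at least the product of the expectations. Apply it to finite products and pass to the limit. With $\vartheta=(\Delta-1)/p$, this gives
$$\mathbb P(\mathcal A)\ge\prod_{t\ge1}(1-e^{-\vartheta t})\ge\exp\int_0^\infty\log(1-e^{-\vartheta t})\,dt=e^{-\pi^2/(6\vartheta)}.$$

Now consider the inputs with $x_i=3\varepsilon n$ and $x_j=1-x_i$, for $0\le n\le1/(3\varepsilon)$, all other states being zero. They are equivalent, and there are more than $1/(3\varepsilon)$ of them. The intervals $I_n=[3\varepsilon n-\varepsilon,3\varepsilon n+\varepsilon]$ are disjoint. Under input $0$, some $I_n$ therefore contains $X$ with probability at most $3\varepsilon$. By privacy, this probability is at most $4\varepsilon$ under input $n$. Hence $\mathbb P(\mathcal A)\le4\varepsilon$, and the claim follows. ∎

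Theorems 2 and 3 answer Problem 1(b) up to absolute constants.

**Corollary 1.** For $\alpha\le1/3$ and $0<\varepsilon\le\alpha/N$, the least number $p^*$ of channels admitting an $\varepsilon$-accurate and $\varepsilon$-private rule satisfies
$$\tfrac1{10}\,\Delta\log(1/\varepsilon)\le p^*\le7000\,\Delta\log(1/\varepsilon).$$

The bound (6) deteriorates when $\sigma$ is very large. Unlike in ordinary masking, too much noise does destroy privacy.

**Proposition 1.** Fix $\mathcal G$, a link, a rational step size $\alpha\ne1/3$ and $\delta>0$. There are constants $c,L,p_0$ such that the following holds for the Gaussian rule with $\varepsilon\le1$, $p\ge p_0$ and $\sigma\ge p^{cp}$. For every $x\in[0,1]^N$, with probability at least $1-\delta$, the record of the link yields a list of at most $L$ vectors that contains $x+\eta$.

*Proof.* Use the lists $\Lambda_k$ from the proof of Theorem 1, and output all sums $\sum_k\lambda_k\hat u_k$ with $\hat u_k\in\Lambda_k$ that lie in $[-1,2]^N$. Event (a) depends only on the handshakes. On it, the output contains $x+\eta$, and each sum has the form $\sum_kM_k\lambda_ku_k$ with $M_k\in\mathcal M$ and $M_p\in\mathcal M_0$.

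Fix a tuple $(M_k)$ whose members are not all equal. By (3), some coordinate of its sum is, given $\eta$, Gaussian with variance at least $\sigma^2p^{-2\gamma}/2$. That coordinate lies in $[-1,2]$ with probability at most $2p^\gamma/\sigma$. There are at most $p^{\gamma p}$ tuples, so for $c=\gamma+1$ they are all excluded with probability $1-o(1)$.

Only the vectors $M(x+\eta)$ with $M\in\mathcal M_0$ remain. Take $L=|\mathcal M_0|$. ∎

## 5 Example

Consider the five-agent cycle used in [1], with $\alpha=1/4$. The only automorphism fixing two adjacent nodes is the identity. Under the uniform rule with $p$ large, Theorem 1 shows that any one agent recovers all five labeled states with high probability. This statement is asymptotic and makes no claim about the four-channel simulation in [1].

Now use the Gaussian rule with the parameters of Theorem 2 and $\varepsilon\le1/20$. Deleting one agent leaves a path, so that agent learns only the sum of the other four states, up to error $\varepsilon$. Two nonadjacent agents learn only the state of their common neighbor and the sum of the remaining two states, again up to error $\varepsilon$. Both rules use the same handshakes and the same number of messages per round.

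## 6 Conclusion

Over a whole run, the privacy of secret-sharing consensus depends on whether the polynomials let an observer test guesses about the unseen handshakes. Uniform coefficients permit such a test, and under the assumptions of Theorem 1 a single link then reveals the network's states. Suitably scaled Gaussian shares prevent it, with a number of channels that is optimal up to an absolute constant. The sharp constant, the corresponding questions for the projected algorithm of [2], and the effect of rounding the buffers remain open.

## Appendix A: Proof of Lemma 1

Among words with single-edge letters, choose $\omega^*$ so that the kernel of $O(\omega^*)$ has minimal dimension. Suppose that it contains a vector $u\ne0$. Each $A_{\{e\}}$ is invertible, so running $\omega^*$ from $u$ produces a state $u'\neq0$.

Choose a node $i$ with $u_i'\ne0$ at minimal distance $n$ from $o$. Append the edges of a shortest path from $i$ to $o$, in that order, and then append $e_0$. The last recorded value of $o$ is $\alpha^nu_i'\ne0$, so the kernel has shrunk. This contradiction shows that $\omega^*$ is complete.

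The length of a channel's word over $\mu p$ rounds is binomial, with mean between $\mu$ and $|\mathcal E|\mu$. By Chernoff's bounds, it lies in $[\mu/2,2|\mathcal E|\mu]$ except with probability at most $2e^{-\mu/8}$.

The successive letters are independent and identically distributed. Each single-edge letter has probability at least $(1-1/p)^{|\mathcal E|-1}/|\mathcal E|\ge1/(2|\mathcal E|)$. Splitting the first $\lfloor\mu/2\rfloor$ letters into blocks of length $|\omega^*|$ shows that they miss $\omega^*$ with probability exponentially small in $\mu$. ∎

## Appendix B: Proof of Lemma 2

We use induction on $n$, for all subgraphs of $\mathcal G$ simultaneously. Multiplying a nonnegative row vector by $A_H$ never increases its largest entry, and keeps positive entries positive. The latter fact settles $n=0$.

For $n\ge1$, the largest entry of the profile is $1-\alpha$, and it is attained only at $i_0$. Consider the first set $H_m$ that meets $i$, which must exist. If it contains $d\ge2$ edges at $i$, the largest entry falls to $\max(1-d\alpha,\alpha)<1-\alpha$, which is impossible. So it contains exactly one such edge $\{i,j\}$, and the vector becomes $(1-\alpha)\mathbf e_i^T+\alpha\mathbf e_j^T$.

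Until $i$ is met again, all other entries remain at most $\alpha$. If $i$ were met again, each new entry would be a convex combination giving weight less than one to the entry at $i$. The maximum would again fall below $1-\alpha$.

Thus $i$ is never met again, and $i=i_0$. The remaining factors act in the graph with $i$ deleted, and carry $\mathbf e_j^T$ to the profile of $(i_1,\dots,i_n)$. By induction, $j=i_1$ and this sequence is a path. ∎

## Appendix C: Proof of Lemma 3

Put $m=p-k$. Newton's formula gives
$$h(z_k)-\Pi(z_k)=h[z_k,\dots,z_p]\prod_{l>k}(z_k-z_l).$$
The divided difference of $z^j$ at these $m+1$ points vanishes for $j<m$. For $j\ge m$, it is the complete homogeneous symmetric polynomial of degree $j-m$ in the points, and so is at most $\binom jmz_k^{j-m}$. The product is at most $z_k^m$. Therefore
$$\|h(z_k)-\Pi(z_k)\|\le R\sum_{j=m}^{p-1}\binom jmk^{-j}.$$

For $k=2$, the sum is at most $p\,2^{2-p}$. For $k\ge3$, extending it to infinity gives $\frac k{k-1}(k-1)^{-m}$. This is at most $2^{1-p/2}$ when $k\le p/2$, and at most $2(p/2-1)^{-r}$ when $p/2<k\le p-r$. Each bound is $O(p^{-r})$. ∎

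## References

1. S. Zhang, T. Ohlson Timoudas, M. A. Dahleh. Consensus with preserved privacy against neighbor collusion. arXiv:2011.09646, 2020.
2. S. Zhang, T. Ohlson Timoudas, M. A. Dahleh. Network consensus with privacy: a secret sharing method. arXiv:2103.03432, 2021.
3. A. Shamir. How to share a secret. *Commun. ACM* 22(11), 1979.
4. Y. Mo, R. M. Murray. Privacy preserving average consensus. *IEEE Trans. Automat. Control* 62(2), 2017.
5. M. Ruan, H. Gao, Y. Wang. Secure and privacy-preserving consensus. *IEEE Trans. Automat. Control*, 2019.
6. N. Gupta, J. Katz, N. Chopra. Information-theoretic privacy in distributed average consensus. arXiv:1809.01794, 2018.
7. F. Ye, X. Cao, M.-Y. Chow, L. Cai. Privacy-preserving average consensus: fundamental analysis and a generic framework design. *IEEE Trans. Inform. Theory* 70(4), 2024.
8. A. El Mrini, E. Cyffers, A. Bellet. Privacy attacks in decentralized learning. *ICML*, 2024.
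9. W. Yu, C. Ji, J. Bjerva, Q. Li. When topology betrays privacy: lattice-based reconstruction attacks on secure aggregation in decentralized federated learning. arXiv:2609.08476, 2026.
10. D. Bleichenbacher, P. Q. Nguyen. Noisy polynomial interpolation and noisy Chinese remaindering. *EUROCRYPT*, 2000.
11. Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Cryptography from anonymity. *FOCS*, 2006.
12. B. Ghazi, P. Manurangsi, R. Pagh, A. Velingker. Private aggregation from fewer anonymous messages. arXiv:1909.11073, 2019.
13. B. Balle, J. Bell, A. Gascón, K. Nissim. Private summation in the multi-message shuffle model. arXiv:2002.00817, 2020.
14. B. Ghazi, R. Kumar, P. Manurangsi, J. Nelson, S. Zhou. Differentially private aggregation via imperfect shuffling. arXiv:2308.14733, 2023.
15. T. Idé, R. Raymond. Decentralized collaborative learning with probabilistic data protection. arXiv:2208.10674, 2022.
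16. K. Tjell, R. Wisniewski. Privacy in distributed computations based on real number secret sharing. arXiv:2107.00911, 2021.
17. T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.
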